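# Understanding Dimensionality Reduction in Two-Layer Neural Networks with Arbitrary Units

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how accurately a two-layer network can be learned from $n$ noisy samples when only its output is assumed to be smooth. Let $f$ be an $s$-smooth function of $d$ variables that is a sum of $k$ units, each an arbitrary continuous function of $r<d$ linear forms. The case $r=1$ is projection pursuit. Stone's dimensionality-reduction principle predicts an $r$-dimensional rate. Existing proofs bound each unit or separate the directions, and the smoothness of $f$ implies neither. For fixed $d$, we prove that the minimax $L^2$ error on interior sets has the exact order
$$\min\{(k/n)^{s/(2s+r)},\ n^{-s/(2s+d)}\}$$
for all $k$ and $n$. A single estimator attains it without knowing $k$, $r$, $s$ or the input density, in $O(n^{d+1})$ operations whatever the width. In the uniform norm the width enters through its square: below a critical width, the exact order is $(k^2\log n/n)^{s/(2s+r)}$. The proofs rest on the polynomials generated by the units and on the dimension of their span.

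## 1 Introduction

Huang (2025) studies a two-layer network through the Taylor polynomials of its units. Their coefficients form a generalized Wronskian matrix, whose rank says which polynomials the network can produce. When the input weights degenerate, the units can cancel one another and leave such a polynomial behind.

This cancellation is an obstacle in learning theory, since a smooth network may consist of arbitrarily large units. However, the number of units bounds the dimension of the space of polynomials they generate at each degree, regardless of cancellation. We use this fact to prove the dimensionality-reduction principle with no condition on the units.

### 1.1 Problem Description

For $1\le r<d$, denote by $\mathfrak N_{k,r}$ the set of functions
$$f(x)=\sum_{j=1}^k g_j(A_jx),\qquad x\in\mathbb R^d, \tag{1.1}$$
where $A_j$ is any real $r\times d$ matrix and $g_j$ is any continuous function. We call $A=(A_1,\dots,A_k)$ the first layer.

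The case $r=1$ is the projection-pursuit model of Friedman and Stuetzle (1981). It contains every network $\sum_j\lambda_j\sigma(w_j^Tx+b_j)$ with a continuous activation, even one learned separately for each unit. The case $r=2$ contains gated linear units, and $k=1$ is the multi-index model.

Let $U=[0,1]^d$. We observe $n\ge3$ independent copies of $(X,Y)$, where $X$ has an unknown density $p$ on $U$ and
$$Y=f(X)+\varepsilon,\quad B^{-1}\le p\le B,\quad \mathbb E[\varepsilon\mid X]=0,\quad \mathbb E[|\varepsilon|^{2d+2}\mid X]\le B^{2d+2}, \tag{1.2}$$
for a known $B\ge2$. As in Stone (1982), the error is measured on a compact set $K\subset(0,1)^d$ with nonempty interior. For $s>0$, the class to be learned is
$$\mathcal F_{k,r,s}=\{f\in\mathfrak N_{k,r}:\ \|f\|_{C^s(U)}\le1\}, \tag{1.3}$$
where $C^s$ is the Hölder space.

We ask three questions. Is the rate for this class $r$-dimensional? How does it depend on the width? Can it be attained without searching through all first layers? Theorems 2 and 3 answer them with the rate
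$$\rho_n=\rho_n(k,r,s)=\min\{(k/n)^{s/(2s+r)},\ n^{-s/(2s+d)}\}. \tag{1.4}$$

### 1.2 Main Background

Stone (1982) obtained the rate $n^{-s/(2s+d)}$ for a whole smoothness ball. He asked whether the univariate rate holds on its intersection with the additive or the single-index functions. Stone (1985) proposed the general principle as a heuristic, with projection pursuit among the models discussed, and verified it for additive models.

For unknown directions, Chen (1991) and Goldenshluger and Lepski (2009) assume smooth units and nondegenerate directions. Baraud and Birgé (2014) need no separation but still bound the smoothness of each unit. So do the neural-network results of Schmidt-Hieber (2020), Braun, Kohler and Krzyżak (2019) and Braun, Kohler and Walk (2019), which hold up to logarithmic factors. Candès (2003) avoids a search over directions by thresholding ridgelet coefficients in the white-noise model, for classes defined by ridgelet norms.

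Aliev and Ismailov (2020) rewrite a smooth sum of ridge functions using smooth summands and a polynomial. Proposition 1 below shows that sums of ridge functions admit no such smooth representation with uniformly bounded summands. Shmalo (2026) points to the same cancellation as the reason why his robustness argument does not extend directly to smooth activations. To our knowledge, the minimax rate of equation 1.3 was not known even for $k=2$ and $r=1$.

### 1.3 Organization of the Paper

The paper has a deterministic part (sections 2 and 3) and a statistical part (sections 4 and 5).

**Section 2** describes the polynomials generated by the units. Lemma 1 serves the lower bound and lemma 2 the upper bounds.

**Section 3** shows that the spectrum of any smooth network concentrates on few radial tubes (theorem 1).

**Section 4** constructs the estimator and proves its optimality (theorems 2 and 3).

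**Section 5** treats the uniform norm (theorems 4 and 5). **Section 6** collects the principles, and **section 7** discusses the limitations.

## 2 Polynomials Generated by Units

### 2.1 Preliminaries

Positive constants $c,C$ may depend on $d,s,K,B$ and on any other parameter named explicitly. They never depend on $k$, $n$ or the network.

Write $s=s'+s''$ with $s'$ an integer and $0<s''\le1$. The $C^s$ norm is the maximum of the uniform norms of the derivatives up to order $s'$ and the $s''$-Hölder constants of those of order $s'$.

Put $E_\xi(x)=e^{2\pi i\xi\cdot x}$. We identify $U$ with the torus and write $\hat h(\xi)=\int_Uh\overline{E_\xi}$ for $\xi\in\mathbb Z^d$. Two standard facts will be used. For $D\ge1$,
$$\|\partial^\alpha h\|_\infty\le CD^{|\alpha|-s}\ \text{ for all }|\alpha|\le s+1\quad\Longrightarrow\quad\|h\|_{C^s}\le C'. \tag{2.1}$$
For periodic $h$ and $D>0$, Jackson's inequality gives
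$$\Big(\sum_{|\xi|\ge D}|\hat h(\xi)|^2\Big)^{1/2}\le CD^{-s}\|h\|_{C^s}. \tag{2.2}$$

Fix a cube $x^0+[-a,a]^d\subset K$. In the constructions we write $x-x^0=(z,y)\in\mathbb R^r\times\mathbb R^{d-r}$ and $\mathbf e=(1,0,\dots,0)\in\mathbb R^r$.

### 2.2 Nearly Parallel Units

**Lemma 1.** *Let $L\ge1$ be an integer with $L^{d-r}\le k$, and let $g_\alpha\in C^\infty(\mathbb R^r)$. Then*
$$\sum_{\alpha\in\{0,\dots,L-1\}^{d-r}}y^\alpha g_\alpha(z)$$
*is a limit in $C^s(U)$ of members of $\mathfrak N_{k,r}$.*

*Proof.* Choose a smooth $G_\alpha$ with $\partial_{z_1}^{|\alpha|}G_\alpha=g_\alpha$, and consider
$$t^{-|\alpha|}\sum_{0\le\beta\le\alpha}(-1)^{|\alpha-\beta|}\binom\alpha\beta\,G_\alpha\big(z+t(\beta\cdot y)\mathbf e\big). \tag{2.3}$$
This is an iterated difference with $\alpha_l$ steps equal to $ty_l\mathbf e$ for each $l$. It therefore equals
$$y^\alpha\int_{[0,1]^{|\alpha|}}g_\alpha\Big(z+t\sum_l\sum_{i=1}^{\alpha_l}v_{li}\,y_l\,\mathbf e\Big)\,dv.$$
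As $t\to0$, this tends to $y^\alpha g_\alpha(z)$ uniformly on $U$, together with all derivatives. Now sum equation 2.3 over $\alpha$ and group the terms by $\beta$. Each of the $L^{d-r}$ groups is one unit. ∎

**Proposition 1.** *The two-unit networks $f_t(x)=(e^{x_1+tx_2}-e^{x_1})/t$, $0<t\le1$, are bounded in $C^s(U)$. There are no $k'$ and $M$ such that every $f_t$ equals, on $U$, a sum of $k'$ functions $g_j(w_j\cdot x)$ with $|w_j|=1$ and $\|g_j\|_{C^s(\mathbb R)}\le M$.*

*Proof.* Boundedness follows from $f_t=x_2\int_0^1e^{x_1+tvx_2}dv$.

If $k'$ and $M$ existed, the Arzelà–Ascoli theorem would make the limit $x_2e^{x_1}$ a finite sum of continuous ridge functions. Fix $x_3,\dots,x_d$. Each summand is then annihilated, as a distribution, by $\partial_2$ or by some $\partial_1+b_j\partial_2$. So $\partial_2\prod_j(\partial_1+b_j\partial_2)$ annihilates the sum. But this operator maps $x_2e^{x_1}$ to $e^{x_1}$, a contradiction. ∎

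### 2.3 Generalized Wronskian Matrix

Let $\mathbb B$ be the unit ball of $\mathbb R^d$. Give the complex space $L^2(\mathbb B)$ the inner product $\langle u,v\rangle=|\mathbb B|^{-1}\int_{\mathbb B}u\bar v$. Let $\Pi_m$ be the orthogonal projection onto the space $\mathcal P_m$ of polynomials of degree at most $m$. By Taylor's formula,
$$\|E_\xi-\Pi_mE_\xi\|\le\frac{(2\pi|\xi|)^{m+1}}{(m+1)!}\le2^{-m}\qquad\text{if }m\ge35|\xi|. \tag{2.4}$$

**Definition 1 (Wronskian space).** For a first layer $A$, let $\mathcal V_m(A)$ be the span of the polynomials $(A_jx)^\alpha$ with $j\le k$ and $|\alpha|\le m$. Let $\mathcal W_m(A)$ be the matrix whose columns are their coordinates in a fixed real orthonormal basis of $\mathcal P_m$. Let $P_m(A)$ be the orthogonal projection onto $\mathcal V_m(A)$.

Up to transposition and a change of basis, $\mathcal W_m(A)$ is the generalized Wronskian matrix of these polynomials, that is, the matrix of their derivatives up to order $m$ at a point. For every $A$,
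$$\dim\mathcal V_m(A)=\operatorname{rank}\mathcal W_m(A)\le k\binom{m+r}{r}. \tag{2.5}$$

**Lemma 2.** *Let $V_j\subset L^2(\mathbb B)$ consist of the functions of $A_jx$. Let $P$ be the orthogonal projection onto the closure $V$ of $V_1+\dots+V_k$. Then $P\Pi_m=\Pi_mP=P_m(A)$.*

*Proof.* Write $x=(x',x'')$ in orthonormal coordinates, with $x'$ in the row space of $A_j$. The orthogonal projection $Q_j$ onto $V_j$ averages over the slices $|x''|^2\le1-|x'|^2$. Hence
$$Q_j\big((x')^\alpha(x'')^\beta\big)=c_\beta\,(x')^\alpha(1-|x'|^2)^{|\beta|/2},$$
where $c_\beta=0$ for odd $|\beta|$. So $Q_j\mathcal P_m$ is the space of polynomials of degree at most $m$ in $A_jx$.

The self-adjoint operator $Q_j$ thus preserves $\mathcal P_m$, and so it commutes with $\Pi_m$. This gives $\Pi_mV_j=Q_j\mathcal P_m$, and by continuity $\Pi_mV=\mathcal V_m(A)\subset V$. Therefore $\Pi_m$ preserves $V$ and commutes with $P$. The product of the two is the orthogonal projection onto $\mathcal V_m(A)$. ∎

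### 2.4 Related Work

Producing polynomials from degenerating weights goes back to Leshno et al. (1993) and is the local approximation of Huang (2025). Lemma 1 does this in $d-r$ variables while leaving the other $r$ free. For ridge functions, the compatibility with orthogonal polynomials in lemma 2 is classical (Logan and Shepp, 1975; Maiorov, 1999). What we add is the next step, which turns the rank bound into local linear relations satisfied by the whole network.

## 3 Spectrum of a Network

Fix $\delta_0\in(0,1)$ and two $C^\infty$ functions $\chi,\tilde\chi$ with values in $[0,1]$ and compact support in $(0,1)^d$. We require $\chi=1$ on $K$, and $\tilde\chi=1$ at every point within distance $\delta_0$ of the support of $\chi$.

### 3.1 Annihilating Measures

The Wronskian space is too small to contain most plane waves. The part of a plane wave that lies outside it yields a measure annihilating every unit.

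**Lemma 3.** *For each first layer $A$ and each $t\ge1$, there is a set $\Omega_t$ of unit vectors with two properties.*

*(a) It is covered by at most $Ckt^{r-1}$ spherical caps of radius $1/t$.*

*(b) If $\xi\ne0$ and $\xi/|\xi|\notin\Omega_t$, there is a complex measure $\nu$ on the ball $|v|\le2t/|\xi|$, of total variation at most $2$, such that*
$$\int E_\xi\,d\nu=1,\qquad\int f(x+v)\,d\nu(v)=0 \tag{3.1}$$
*for every $x\in\mathbb R^d$ and every network $f$ with first layer $A$.*

*Proof.* Put $\ell(\xi)=\|PE_\xi\|^2$ and $m=\lceil70t\rceil$. Apply Plancherel's theorem to each member of an orthonormal basis of $\mathcal V_m(A)$, extended by zero outside $\mathbb B$. This gives
$$\int_{\mathbb R^d}\|P_m(A)E_\xi\|^2d\xi=\dim\mathcal V_m(A)/|\mathbb B|.$$
For $|\xi|\le2t$, lemma 2 and equation 2.4 give $\ell(\xi)\le2\|P_m(A)E_\xi\|^2+2\cdot4^{-m}$. By equation 2.5,
$$\int_{|\xi|\le2t}\ell(\xi)\,d\xi\le Ckt^r.$$
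Passing to polar coordinates, we find $\tau\in[t,2t]$ with
$$\int_{|\theta|=1}\ell(\tau\theta)\,d\theta\le Ckt^{r-d}. \tag{3.2}$$
Set $\Omega_t=\{\theta:\ell(\tau\theta)>1/2\}$.

(a) Take a maximal $1/t$-separated subset of $\Omega_t$. The caps of radius $1/t$ around its points cover $\Omega_t$. The caps of radius $1/(100t)$ are disjoint, and each has area at least $ct^{1-d}$. Since $\sqrt\ell$ is $2\pi$-Lipschitz, $\ell(\tau\theta)\ge1/4$ on these smaller caps. Equation 3.2 then bounds their number by $Ckt^{r-1}$.

(b) Let $\theta=\xi/|\xi|$ and $h=E_{\tau\theta}-PE_{\tau\theta}$. Then $h\perp V$ and $\|h\|^2=1-\ell(\tau\theta)\ge1/2$. With $\delta=\tau/|\xi|$, define $\nu$ by
$$\int\phi\,d\nu=\langle\phi(\delta\,\cdot),h\rangle/\|h\|^2.$$
It is supported in $\delta\mathbb B$, and its total variation is at most $1/\|h\|\le2$. The first identity in equation 3.1 holds because $E_\xi(\delta\,\cdot)=E_{\tau\theta}$. The second holds because $f(x+\delta\,\cdot)\in V$. ∎

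**Lemma 4.** *Let $f$ have first layer $A$, and regard $F=\chi f$ and $G=\tilde\chi f$ as periodic functions. Let $\xi\in\mathbb Z^d\setminus\{0\}$ satisfy $\xi/|\xi|\notin\Omega_t$, and put $\delta=2t/|\xi|$. For every positive integer $N\le\delta_0/\delta$,*
$$|\hat F(\xi)|\le(4\pi\delta)^N\sum_{\eta\in\mathbb Z^d}|\eta|^N|\hat\chi(\eta)|\,|\hat G(\xi-\eta)|. \tag{3.3}$$

*Proof.* With $\nu$ from lemma 3, define $Hu(x)=\int u(x+v)\,d\nu(v)$. Since $Hf=0$, we have $(I-H)^Nf=f$.

At a point of the support of $\chi$, the operator $(I-H)^N$ only reads values within distance $N\delta\le\delta_0$, where $G=f$. Thus
$$F=\chi\cdot(I-H)^NG$$
on the torus. The operator $H$ multiplies the Fourier coefficient at $\zeta$ by $\mu(\zeta)=\int E_\zeta\,d\nu$. Therefore
$$\hat F(\xi)=\sum_\eta\hat\chi(\eta)\big(1-\mu(\xi-\eta)\big)^N\hat G(\xi-\eta).$$
Finally, $\mu(\xi)=1$ and $\mu$ is $4\pi\delta$-Lipschitz, so $|1-\mu(\xi-\eta)|\le4\pi\delta|\eta|$. ∎

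**Remark.** Equation 3.3 involves the output $f$ and none of its units, so cancellation between units does no harm.

### 3.2 Concentration on Tubes

**Definition 2 (Tube).** For $D=1,2,4,\dots$, partition $\{\xi\in\mathbb Z^d:D\le|\xi|<2D\}$ according to the coordinatewise integer part of $D\xi/|\xi|$. Each class $T$ is a *tube* of scale $D_T=D$. The set $\{0\}$ is one more tube of scale $1$. For a function $F$ on $U$, denote by $F_T$ the vector $(\hat F(\xi))_{\xi\in T}$, with its Euclidean norm.

A tube lies within distance $2\sqrt d$ of a segment of length $2D$, so $|T|\le CD_T$.

A cap of radius $\varrho\in[1/D,2]$ contains directions from at most $C(\varrho D)^{d-1}$ tubes of scale $D$. Indeed, the grid cubes of side $1/D$ that meet the cap lie in a set of volume at most $C\varrho^{d-1}/D$. In particular, there are at most $CD^{d-1}$ tubes of scale $D$.

**Theorem 1 (Spectral concentration).** *Let $f\in\mathcal F_{k,r,s}$, $F=\chi f$, and let $N$ be a positive integer. For each scale $D$ and each $R\ge1$, there is a set $\mathcal T$ of tubes of scale $D$ with*
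$$|\mathcal T|\le CkD^{r-1}R^{d-r},\qquad\sum_{D_T=D,\ T\notin\mathcal T}\|F_T\|^2\le C_ND^{-2s}R^{-2N}. \tag{3.4}$$

*Proof.* If $R\ge D$, take all tubes of scale $D$. If $R<D$ and $R<2N/\delta_0$, take none and use equation 2.2.

Otherwise, put $t=D/R$. Let $\mathcal T$ consist of the tubes of scale $D$ that contain a frequency with direction in $\Omega_t$. Lemma 3(a) gives
$$|\mathcal T|\le Ckt^{r-1}(D/t)^{d-1}=CkD^{r-1}R^{d-r}.$$

Lemma 4 applies to every frequency in the remaining tubes, with $\delta\le2/R$. Moreover,
$$\Big(\sum_{|\xi|\ge D}|\hat G(\xi-\eta)|^2\Big)^{1/2}\le C(1+|\eta|)^sD^{-s}.$$
This follows from equation 2.2 when $|\eta|\le D/2$, and from $\|G\|_2\le1$ otherwise. By Minkowski's inequality, the square root of the sum in equation 3.4 is at most
$$C(8\pi/R)^ND^{-s}\sum_\eta|\eta|^N(1+|\eta|)^s|\hat\chi(\eta)|.$$
The series converges because $\chi$ is $C^\infty$. ∎

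**Corollary 1.** *For $f\in\mathcal F_{k,r,s}$, $F=\chi f$ and every integer $b\ge1$,*
$$\sum_T\min\{\|F_T\|^2,\ D_T/b\}\le C\rho_b^2. \tag{3.5}$$

*Proof.* Scale $D$ contributes at most $C\min\{D^{-2s},D^d/b\}$. Summing over the scales gives $Cb^{-2s/(2s+d)}$, which suffices when $k>b$.

For $k\le b$, put $D_*=(b/k)^{1/(2s+r)}$, so that $kD_*^r/b=D_*^{-2s}$. The scales above $D_*$ contribute at most $CD_*^{-2s}$. For $D\le D_*$, apply theorem 1 with $R=(D_*/D)^{1/(2d)}$ and $N=\lceil d(2s+1)\rceil$. Scale $D$ then contributes at most
$$C\big(kD^rR^{d-r}/b+D^{-2s}R^{-2N}\big)\le CD_*^{-2s}(D/D_*)^{1/2}.$$
These terms sum to at most $CD_*^{-2s}=C(k/b)^{2s/(2s+r)}$. ∎

### 3.3 Related Work

Juditsky and Nemirovski (2009) and Ostrovskii (2024) use reproducing filters and their convolution powers to denoise signals from unknown shift-invariant spaces. Chen et al. (2016) prove spectral concentration for exponential sums without a frequency gap. Lemmas 3 and 4 borrow from this line of thought. Our space is infinite-dimensional, so lemma 2 has to replace a dimension count. It is also invariant under dilations, which arranges the exceptional frequencies in tubes.

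## 4 Mean-Square Estimation

### 4.1 Construction of the Estimator

For a vector $v$ and $\lambda>0$, let $S_\lambda v=(1-\lambda/\|v\|)_+v$, with $S_\lambda0=0$. This is the identity minus the projection onto a ball, so it is $1$-Lipschitz.

**Definition 3 (Update).** Take a function $u:U\to[-1,1]$ and a batch of $b$ observations. Draw independent uniform points $X_1',\dots,X_b'\in U$. For every $\xi$ in a tube of scale at most $b$, compute
$$Z(\xi)=\frac1b\sum_{i=1}^b\Big[u(X_i')\overline{E_\xi(X_i')}+\frac{\chi(X_i)Y_i-u(X_i)}{B}\,\overline{E_\xi(X_i)}\Big]. \tag{4.1}$$
Let $\mathcal SZ$ be the trigonometric polynomial whose coefficient vector on each such tube is $S_{\lambda_T}Z_T$, where
$$\lambda_T=\big(6\sqrt{|T|}+\sqrt{D_T}\big)/\sqrt b. \tag{4.2}$$
The update $u^+$ is the real part of $\mathcal SZ$, clipped to $[-1,1]$.

**Definition 4 (Estimator).** Let $J=\lfloor\sqrt{n/2}\rfloor$. Take disjoint batches of sizes $b_j=\lfloor n/(2j^2)\rfloor$ for $1\le j\le J$. Starting from $u=0$, perform the updates in the order $j=J,J-1,\dots,1$. The last function is $\hat f_n$.

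The batch sizes sum to less than $n$, and $b_j\ge n/(4j^2)$. Update $j$ involves $2b_j$ points and $O(b_j^d)$ frequencies. The total cost is thus $O(n^{d+1})$, counting a random draw or an evaluation of $\chi$ or an elementary function as one operation.

### 4.2 Upper Bound

We use theorem 3.1 of Einmahl and Li (2008) in the following form. Let $W_1,\dots,W_b$ be independent centered vectors in a Euclidean space, with sum $W$. Put $\Lambda=\sup_{\|v\|=1}\sum_i\mathbb E(v\cdot W_i)^2$. Then for $q>2$ and $t>0$,
$$\mathbb P\big(\|W\|\ge2\mathbb E\|W\|+t\big)\le e^{-t^2/(3\Lambda)}+C_q\,t^{-q}\sum_i\mathbb E\|W_i\|^q. \tag{4.3}$$

In this subsection, $f$ is any measurable function with $|f|\le1$ on $U$, and $F=\chi f$.

**Lemma 5.** *For a fixed $u$, the noise $\Delta=Z-\mathbb EZ$ satisfies*
$$\sum_{D_T\le b}\mathbb E\big(\|\Delta_T\|-\lambda_T\big)_+^2\le C/b.$$

*Proof.* Let $q=2d+2$. Fix a tube $T$ of scale $D$, and write $Z_T=b^{-1}\sum_i\zeta_i$ as in equation 4.1.

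Given $X_i$, the variable $(\chi(X_i)Y_i-u(X_i))/B$ has $L^q$ norm at most $(2+B)/B\le2$. Hence
$$(\mathbb E\|\zeta_i\|^q)^{1/q}\le3\sqrt{|T|},\qquad\mathbb E\|\Delta_T\|\le3\sqrt{|T|/b}.$$
For a unit vector $v\in\mathbb C^T$, the polynomial $\phi=\sum v_\xi E_\xi$ has $\mathbb E|\phi(X_i')|^2=1$ and $\mathbb E|\phi(X_i)|^2\le B$. So $\Lambda\le(1+2\sqrt B)^2/b\le9B/b$.

For $w\ge1$, equation 4.3 with $t=w\sqrt{D/b}$ and the bound $|T|\le CD$ give
$$\mathbb P\big(\|\Delta_T\|-\lambda_T\ge(w-1)\sqrt{D/b}\big)\le e^{-w^2D/(27B)}+Cw^{-q}b^{-d}.$$
Integrating in $w$ yields
$$\mathbb E\big(\|\Delta_T\|-\lambda_T\big)_+^2\le C\,\frac Db\,\big(e^{-D/(27B)}+b^{-d}\big).$$
It remains to sum over the at most $CD^{d-1}$ tubes of each scale, and over the dyadic $D\le b$. ∎

**Lemma 6.** *Let $\gamma=1-B^{-2}$. For a fixed $u$ and every $g\in\mathcal F_{k,r,s}$,*
$$\|u^+-F\|_2\le\gamma\|u-F\|_2+2\|f-g\|_2+\Xi,\qquad\text{where }\mathbb E\,\Xi^2\le C\rho_b^2. \tag{4.4}$$

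*Proof.* Put $F'=\chi g$. The numbers $\mathbb EZ(\xi)$ are Fourier coefficients of
$$u+\frac pB(F-u)=F'+(F-F')+\Big(1-\frac pB\Big)(u-F),$$
and $0\le1-p/B\le\gamma$. The map $\mathcal S$ is $1$-Lipschitz. Taking the real part and clipping do not increase the distance to $F$. So the inequality holds with $\Xi=\|\mathcal S(F'+\Delta)-F'\|_2$, where $F'$ is identified with its coefficients.

If $\|w\|\le\lambda$, then $\|S_\lambda(v+w)\|\le\|v\|$ and $\|S_\lambda(v+w)-v\|\le2\lambda$. Any $w$ is within $(\|w\|-\lambda)_+$ of a vector of norm at most $\lambda$. Hence, for all $v$ and $w$,
$$\|S_\lambda(v+w)-v\|\le2\min\{\|v\|,\lambda\}+(\|w\|-\lambda)_+.$$
Apply this on each tube of scale at most $b$, where $\lambda_T^2\le CD_T/b$. On the other tubes the squared error is $\|F_T'\|^2$, which is at most $1<D_T/b$. By lemma 5 and corollary 1,
$$\mathbb E\,\Xi^2\le C\sum_T\min\{\|F_T'\|^2,D_T/b\}+C/b\le C\rho_b^2.\qquad∎$$

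**Theorem 2 (Adaptive learning of arbitrary networks).** *Assume equation 1.2 and $|f|\le1$ on $U$. For all $k\ge1$, $1\le r<d$ and $s>0$, the estimator of definition 4 satisfies*
$$\big(\mathbb E\|\hat f_n-f\|_{L^2(K)}^2\big)^{1/2}\le C\Big(\rho_n(k,r,s)+\inf_{g\in\mathcal F_{k,r,s}}\|f-g\|_{L^2(U)}\Big). \tag{4.5}$$

*Proof.* Fix $g$. Each batch is independent of the function it updates, so lemma 6 applies conditionally at every step.

Both exponents in equation 1.4 are below $1/2$, so $\rho_{b_j}\le2j\rho_n$. The initial error is at most $1$. By Minkowski's inequality,
$$\big(\mathbb E\|\hat f_n-F\|_2^2\big)^{1/2}\le\gamma^J+\sum_{j=1}^J\gamma^{j-1}\big(2\|f-g\|_2+Cj\rho_n\big).$$
We have $\gamma^J\le Cn^{-1/2}\le C\rho_n$, and $F=f$ on $K$. This proves equation 4.5. ∎

**Remark 1.** The estimator combines block thresholding (Cai, 1999) with iterative soft thresholding (Daubechies, Defrise and De Mol, 2004). No logarithm appears because the cost of locating a tube, of order $\log D$, is smaller than its length $D$.

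**Remark 2.** If $s\ge s_0$ is known, the scales above $b^{1/(2s_0+1)}$ may be dropped. By equation 2.2, this adds at most $Cb^{-2s/(2s+1)}\le C\rho_b^2$ to $\mathbb E\,\Xi^2$. The cost becomes $O(n^{1+d/(2s_0+1)})$.

### 4.3 Lower Bound

By *binary labels* we mean $Y\in\{-1,1\}$ with $\mathbb E[Y\mid X]=f(X)$. With uniform inputs, they satisfy equation 1.2.

**Theorem 3 (Optimality).** *Let the inputs be uniform, with binary labels or standard Gaussian noise. For all $k$ and $n$, every estimator $\tilde f$ satisfies*
$$\sup_{f\in\mathcal F_{k,r,s}}\mathbb E\|\tilde f-f\|_{L^2(K)}^2\ge c\rho_n^2.$$

*Proof.* Part 1 builds polynomial bumps, part 2 turns them into networks, and part 3 applies Fano's inequality.

**Part 1.** For every integer $L\ge1$, we find at least $cL$ nodes $y_i\in[-a/2,a/2]$, separated by $c/L$, and polynomials $q_i$ of degree below $L$ such that
$$q_i(y_{i'})=\delta_{ii'},\qquad q_i\ge0\ \text{ and }\ \sum_iq_i\le1\ \text{ on }[-2,2]. \tag{4.6}$$
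For $L$ below a constant, use the single node $0$ and $q=1$.

For larger $L$, let $\Phi(\vartheta)=\big(\sin(L\vartheta/2)/(L\sin(\vartheta/2))\big)^2$ and $\vartheta_i=2\pi i/L$. The Fejér kernel $\Phi$ has degree $L-1$, equals $1$ at $0$, and vanishes at $\vartheta_1,\dots,\vartheta_{L-1}$. Its $L$ translates by the $\vartheta_i$ sum to $1$. For $0<i<L/2$, put
$$y_i=2\cos\vartheta_i,\qquad q_i(2\cos\vartheta)=\Phi(\vartheta-\vartheta_i)+\Phi(\vartheta+\vartheta_i),$$
and keep the indices with $|y_i|\le a/2$.

**Part 2.** For a large constant $D_0$, let
$$D=D_0\rho_n^{-1/s},\qquad L=\lfloor\min\{k^{1/(d-r)},D\}\rfloor.$$
Equation 1.4 gives
$$D^rL^{d-r}\ge2^{-d}\min\{kD^r,D^d\}\ge2^{-d}nD^{-2s}. \tag{4.7}$$

Choose $\psi\in C^\infty$ supported in $(-1/2,1/2)^r$, with $0\le\psi\le\psi(0)=1$. Let $z_\mu$ run through $D^{-1}\mathbb Z^r\cap[-a/2,a/2]^r$. Writing $y=(y^{(1)},\dots,y^{(d-r)})$, define for each binary array $\omega$
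$$f_\omega=c_0D^{-s}\sum_{\mu,\,i_1,\dots,i_{d-r}}\omega_{\mu,i}\,\psi\big(D(z-z_\mu)\big)\prod_{l=1}^{d-r}q_{i_l}(y^{(l)}).$$
The array has $M\ge cD^rL^{d-r}$ entries, and $M\ge8$ by the choice of $D_0$.

By equation 4.6, $|f_\omega|\le c_0D^{-s}$ and $|\partial_z^\alpha f_\omega|\le C_\alpha c_0D^{|\alpha|-s}$ for $y\in[-2,2]^{d-r}$. Bernstein's inequality in each coordinate of $y$ then gives, on $U$,
$$|\partial_z^\alpha\partial_y^\beta f_\omega|\le C_{\alpha\beta}\,c_0D^{|\alpha|-s}L^{|\beta|}. \tag{4.8}$$
Since $L\le D$, equation 2.1 gives $\|f_\omega\|_{C^s}\le1/2$ for small $c_0$. By lemma 1, each $f_\omega$ is a $C^s$ limit of members of $\mathcal F_{k,r,s}$.

**Part 3.** At a node where $\omega$ and $\omega'$ differ, $|f_\omega-f_{\omega'}|=c_0D^{-s}$. By equation 4.8, at least half of this difference persists on a box with sides $c/D$ in $z$ and $c/L$ in $y$. For small $c$, these boxes are disjoint and lie in $K$.

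The Varshamov–Gilbert lemma gives the zero array and $M'\ge2^{M/8}$ further arrays, any two of which differ in at least $M/8$ entries. The corresponding functions are separated by $cc_0D^{-s}$ in $L^2(K)$. Replace the nonzero ones by sufficiently close members of $\mathcal F_{k,r,s}$.

In both noise models, the Kullback–Leibler divergence of the sample under $f$ from the sample under $0$ is at most $n\|f\|_2^2$. For our functions this is at most $2nc_0^2D^{-2s}$. By equation 4.7, that is at most $(\log M')/16$ for small $c_0$.

Under this condition, Fano's inequality (Tsybakov, 2009, theorem 2.5) says that every estimator errs by half the separation, with probability at least an absolute constant, under one of the hypotheses. Since $D^{-s}=D_0^{-s}\rho_n$, the theorem follows. ∎

## 5 Uniform Estimation

In this section the inputs are uniform, $|Y|\le B$, and $k,r,s$ are known. Put
$$D=\big(n/(k^2\log n)\big)^{1/(2s+r)}. \tag{5.1}$$

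### 5.1 Reproducing Kernels

The projection $P_m(A)$ is discontinuous where units merge, so a grid of first layers need not approximate it. We count sign patterns instead, as Maiorov (1999) does for ridge polynomials.

**Lemma 7.** *For $m\ge1$ and $0<\eta\le1$, there are at most $(2m/\eta)^{Ck}$ first layers $A'$ such that every $P_m(A)$ is within $\eta$ of some $P_m(A')$ in operator norm.*

*Proof.* Let $M_0=\dim\mathcal P_m\le(m+1)^d$ and $\Gamma=\mathcal W_m(A)\mathcal W_m(A)^T$. The matrix $\Gamma(\Gamma+\lambda I)^{-1}$ tends to the matrix of $P_m(A)$ as $\lambda\downarrow0$. For each $A$, fix $\lambda>0$ making their distance at most $\eta/4$.

The entries of this matrix lie in $[-1,1]$. They are ratios of polynomials of degree at most $2mM_0$ in the $krd+1$ variables $(A,\lambda)$, with a positive denominator. Compare each entry with each multiple of $\eta/(4M_0)$ in $[-1,1]$. The outcomes are the signs of at most $9M_0^3/\eta$ polynomials.

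Any $S$ polynomials of degree at most $S'$ in $l\ge2$ variables have at most $(50SS')^l$ sign patterns (Pollack and Roy, 1993). So the first layers fall into at most $(2m/\eta)^{Ck}$ classes. Within a class, the regularized matrices differ by at most $\eta/4$ in operator norm. Take one first layer from each class. ∎

**Lemma 8.** *Suppose $D\ge1$. There is a family $\mathcal K$ of at most $n^{Ck}$ real functions, supported in $\delta_0\mathbb B$, with*
$$\|\kappa\|_2^2+\|\kappa\|_\infty\le CkD^r\qquad(\kappa\in\mathcal K), \tag{5.2}$$
*and with the following property. For each $g\in\mathfrak N_{2k,r}$ with $\|g\|_{C^s(U)}\le2$, some $\kappa\in\mathcal K$ satisfies*
$$\Big|\int g(x+v)\kappa(v)\,dv-g(x)\Big|\le CD^{-s}\qquad\text{for all }x\in K. \tag{5.3}$$

*Proof.* Choose a real Schwartz function $\phi$ whose Fourier transform is supported in $\mathbb B$ and equals $1$ near $0$. Put $\phi_w=|\mathbb B|D^d\phi(D(\cdot-w))$.

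The function $\phi$ has integral $1$, vanishing higher moments and rapid decay. Taylor expansion at $w$ therefore gives
$$|\langle h,\phi_w\rangle-h(w)|\le CD^{-s}\|h\|_{C^s(\mathbb B)}\qquad(|w|\le1/2).$$
Let $m=\lceil35D\rceil$. By Fourier inversion and equation 2.4,
$$\|\phi_w-\Pi_m\phi_w\|\le CD^d2^{-m}\le CD^{-s}.$$

Apply lemma 7 with width $2k$ and $\eta=D^{-s-d}$. Since $D\le n$, it gives at most $n^{Ck}$ first layers $A'$. If $h$ is a network with first layer $A$, lemma 2 gives $\langle h,\Pi_m\phi_w\rangle=\langle h,P_m(A)\phi_w\rangle$. As $\|\phi_w\|\le CD^d$, the $A'$ assigned to $A$ satisfies
$$|\langle h,P_m(A')\phi_w\rangle-h(w)|\le CD^{-s}\|h\|_{C^s(\mathbb B)}. \tag{5.4}$$

For each $A'$, define $\kappa$ by requiring that, for every continuous $u$, the integral $\int u\kappa$ be the average over $|w|\le1/2$ of
$$\big\langle u\big(\tfrac{\delta_0}2(\cdot-w)\big),\ P_m(A')\phi_w\big\rangle.$$
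Then $\kappa$ is supported in $\delta_0\mathbb B$. The function $h=g(x+\frac{\delta_0}2(\cdot-w))$ has the same first layer as $g$, and $h(w)=g(x)$. So equation 5.4 gives equation 5.3.

It remains to prove equation 5.2. Let $v_1,\dots,v_M$ be a real orthonormal basis of $\mathcal V_m(A')$, extended by zero outside $\mathbb B$. By equation 2.5, $M\le CkD^r$. Put $c_i(w)=\langle\phi_w,v_i\rangle$. Young's convolution inequality gives $\|c_i\|_{L^2(\mathbb R^d)}\le C$. For a constant $C_1$ depending only on $d$ and $\delta_0$,
$$\kappa\big(\tfrac{\delta_0}2x\big)=C_1\int_{|w|\le1/2}\sum_{i=1}^Mc_i(w)\,v_i(x+w)\,dw.$$
The Cauchy–Schwarz inequality gives $\|\kappa\|_\infty\le CM$. Minkowski's inequality and orthonormality give
$$\|\kappa\|_2\le C\int_{|w|\le1/2}\Big(\sum_ic_i(w)^2\Big)^{1/2}dw\le C\sqrt M.\qquad∎$$

### 5.2 Upper Bound

**Theorem 4 (Uniform rate).** *There is an estimator $\tilde f$ with*
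$$\sup_{f\in\mathcal F_{k,r,s}}\mathbb E\|\tilde f-f\|_{L^\infty(K)}\le C(k^2\log n/n)^{s/(2s+r)}.$$

*Proof.* If $D<1$, take $\tilde f=0$. Otherwise, let $K_n\subset K$ be a $1/n$-net with at most $Cn^d$ points, and define
$$\mathcal L(g)=\max_{\kappa\in\mathcal K,\ x\in K_n}\Big|\frac1n\sum_{i=1}^nY_i\kappa(X_i-x)-\int g(x+v)\kappa(v)\,dv\Big|.$$
From a countable uniformly dense subset of $\mathcal F_{k,r,s}$, choose $\tilde f$ minimizing $\mathcal L$ up to $D^{-s}$.

Lemma 8 applies to $\tilde f-f$. It gives $|\tilde f-f|\le2\mathcal L(f)+CD^{-s}$ on $K_n$. Passing from $K_n$ to $K$ adds at most $Cn^{-\min\{s,1\}}\le CD^{-s}$.

The quantity $\mathcal L(f)$ is the largest absolute value of at most $n^{Ck}$ centered averages. By equation 5.2, their summands have variance and absolute value at most $CkD^r$. Bernstein's inequality and a union bound give
$$\mathbb E\mathcal L(f)\le C\Big(\sqrt{k^2D^r\log n/n}+k^2D^r\log n/n\Big)=C(D^{-s}+D^{-2s})\le CD^{-s}.\qquad∎$$

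### 5.3 Lower Bound

**Theorem 5 (Necessity of the squared width).** *Fix $0<\alpha<\alpha_*:=\frac{d-r}{2(2s+d)}$, and let the labels be binary. For all large $n$ and all $k\le n^\alpha$, every estimator satisfies*
$$\sup_{f\in\mathcal F_{k,r,s}}\mathbb E|\tilde f(x^0)-f(x^0)|\ge c_\alpha(k^2\log n/n)^{s/(2s+r)}.$$

*Proof.* We hide $k$ weak units whose values add up at $x^0$.

**Part 1.** Choose a Schwartz probability density $p_0$ on $\mathbb R^d$ with $p_0\ge c_1>0$ on $U$, whose Fourier transform vanishes for $|\xi|\ge1$. A normalized wide dilation of the square of a real band-limited Schwartz function that is nonzero at $0$ will do.

Suppose that we have $n'=\lceil2n/c_1\rceil$ observations with input density $p_0$. Keep each one whose input lies in $U$ with probability $c_1/p_0(X)$. The retained inputs are uniform on $U$. At least $n$ are retained with a probability that is at least $1/2$ and does not depend on $f$. So the total variation distance between two mixtures in the original experiment is at most twice that in the new one.

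**Part 2.** Choose a real Schwartz function $\psi$ on $\mathbb R^r$ with $\psi(0)=1$, whose Fourier transform is supported in $\{|\zeta_1|\ge2\}$. For $\beta\in\Sigma=\{\beta\in D^{-1}\mathbb Z^{d-r}:|\beta|\le1\}$, define the unit
$$\psi_\beta(x)=\psi\big(D(z+(\beta\cdot y)\mathbf e)\big).$$
Its frequencies have the form $(\zeta,\zeta_1\beta)$ with $|\zeta_1|\ge2D$. If $\beta\ne\beta'$ and $|\zeta-\zeta'|<1$, then
$$|\zeta_1\beta-\zeta_1'\beta'|\ge|\zeta_1||\beta-\beta'|-|\zeta_1-\zeta_1'|\ge1.$$
The spectra of distinct units are thus at distance at least $1$, so $\int\psi_\beta\psi_{\beta'}p_0=0$. Integrating first in $z$ also gives $\int\psi_\beta^2p_0\le CD^{-r}$.

**Part 3.** We have $|\Sigma|\ge cD^{d-r}$. By equation 5.1 and $\alpha<\alpha_*$, there is $\eta>0$ such that $D\ge1$ and $k^2/|\Sigma|\le n^{-\eta}$ for all large $n$.

Take $k$ disjoint subsets of $\Sigma$ of size $M=\lfloor|\Sigma|/k\rfloor$. Draw $\beta_j$ uniformly and independently from the $j$th subset, and put
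$$f=c_0D^{-s}k^{-1}\sum_{j=1}^k\psi_{\beta_j}.$$
For small $c_0$, we have $|f|\le1$ on $\mathbb R^d$, and $f\in\mathcal F_{k,r,s}$ by equation 2.1. Also $f(x^0)=c_0D^{-s}$.

Relative to $f=0$, one observation has likelihood ratio $1+Yf(X)$. Let $f'$ be an independent copy of $f$. By part 2, $\int ff'p_0$ is nonnegative and only the indices with $\beta_j=\beta_j'$ contribute to it. So the likelihood ratio of the mixture has second moment
$$\mathbb E_{f,f'}\Big(1+\int ff'p_0\Big)^{n'}\le\Big(1+\frac{e^t}M\Big)^k,\qquad t=\frac{Cn'c_0^2}{k^2D^{2s+r}}\le C'c_0^2\log n.$$
Since $k/M\le2n^{-\eta}$, this tends to $1$ once $C'c_0^2<\eta$.

By part 1, the total variation distance $\Delta_0$ between the mixture and the null tends to $0$ in the original experiment. The two expected absolute errors at $x^0$ sum to at least $c_0D^{-s}(1-\Delta_0)$, which proves the theorem. ∎

**Remark 1.** The classes grow with $k$. Letting $\alpha\uparrow\alpha_*$ shows that the uniform error is at least $n^{-s/(2s+d)-o(1)}$ whenever $k\ge n^{\alpha_*}$. This is the exponent for an unstructured smooth function. For the $L^2$ error, that exponent is reached only at $k=n^{2\alpha_*}$.

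**Remark 2.** The prior follows the sparse-mixture method of Cai and Low (2004) for linear functionals. Kernels adapted to pairs of candidate structures appear in Goldenshluger and Lepski (2009), and pointwise estimation of a single ridge function is studied by Lepski and Serdyukova (2014).

## 6 Summary of the Principles

I. **Cancellation.** Nearly parallel units generate polynomials in the transverse variables. Thus a smooth output does not force bounded units, and such networks supply the hardest instances for the $L^2$ error.

II. **Wronskian rank.** At degree $m$, the units generate only $O(km^r)$ independent polynomials, whatever their weights.

III. **Local relations.** The polynomials they miss yield measures that annihilate the network. These confine its spectrum, up to rapidly decaying tails, to few tubes.

IV. **Learning without the first layer.** The tubes can be found one at a time by thresholding, so the running time does not depend on the width.

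V. **Dependence on the loss.** Units too weak to be detected add orthogonally in $L^2$ but can add coherently at a point. This accounts for the factor $k$ in one rate and $k^2$ in the other.

## 7 Discussion

The dimensionality-reduction principle holds for two-layer networks and projection pursuit with smoothness assumed only of the regression function. In mean square it holds at every width, with no logarithmic loss and with an adaptive estimator that runs in polynomial time.

Three limitations remain. First, the dimension is fixed: the constants and the exponent of the running time depend on $d$. Second, the error is measured away from the boundary, because the annihilating measures need room around each point. Third, the estimator of theorem 4 assumes uniform inputs and is not claimed to be efficient, and from the critical width $n^{\alpha_*}$ onward we determine only the exponent of the uniform rate.

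## References

Aliev, R. A., & Ismailov, V. E. (2020). A representation problem for smooth sums of ridge functions. *J. Approx. Theory*, 257, 105448.

Baraud, Y., & Birgé, L. (2014). Estimating composite functions by model selection. *Ann. Inst. H. Poincaré Probab. Statist.*, 50, 285–314.

Braun, A., Kohler, M., & Krzyżak, A. (2019). Analysis of the rate of convergence of neural network regression estimates which are easy to implement. arXiv:1912.05436.

Braun, A., Kohler, M., & Walk, H. (2019). On the rate of convergence of a neural network regression estimate learned by gradient descent. arXiv:1912.03921.

Cai, T. T. (1999). Adaptive wavelet estimation: A block thresholding and oracle inequality approach. *Ann. Statist.*, 27, 898–924.

Cai, T. T., & Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Ann. Statist.*, 32, 552–576.

Candès, E. J. (2003). Ridgelets: Estimating with ridge functions. *Ann. Statist.*, 31, 1561–1599.

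Chen, H. (1991). Estimation of a projection-pursuit type regression model. *Ann. Statist.*, 19, 142–157.

Chen, X., Kane, D. M., Price, E., & Song, Z. (2016). Fourier-sparse interpolation without a frequency gap. *Proc. FOCS*.

Daubechies, I., Defrise, M., & De Mol, C. (2004). An iterative thresholding algorithm for linear inverse problems with a sparsity constraint. *Comm. Pure Appl. Math.*, 57, 1413–1457.

Einmahl, U., & Li, D. (2008). Characterization of LIL behavior in Banach space. *Trans. Amer. Math. Soc.*, 360, 6677–6693.

Friedman, J. H., & Stuetzle, W. (1981). Projection pursuit regression. *J. Amer. Statist. Assoc.*, 76, 817–823.

Goldenshluger, A., & Lepski, O. (2009). Structural adaptation via $L_p$-norm oracle inequalities. *Probab. Theory Related Fields*, 143, 41–71.

Huang, C. (2025). Understanding two-layer neural networks with smooth activation functions. arXiv:2507.14177.

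Juditsky, A., & Nemirovski, A. (2009). Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities. *Appl. Comput. Harmon. Anal.*, 27, 157–179.

Lepski, O., & Serdyukova, N. (2014). Adaptive estimation under single-index constraint in a regression model. *Ann. Statist.*, 42, 1–28.

Leshno, M., Lin, V. Y., Pinkus, A., & Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6, 861–867.

Logan, B. F., & Shepp, L. A. (1975). Optimal reconstruction of a function from its projections. *Duke Math. J.*, 42, 645–659.

Maiorov, V. E. (1999). On best approximation by ridge functions. *J. Approx. Theory*, 99, 68–94.

Ostrovskii, D. M. (2024). Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383.

Pollack, R., & Roy, M.-F. (1993). On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris*, 316, 573–577.

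Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.*, 48, 1875–1897.

Shmalo, Y. (2026). A law of robustness for two-layer neural networks with arbitrary weights. arXiv:2607.07778.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 10, 1040–1053.

Stone, C. J. (1985). Additive regression and other nonparametric models. *Ann. Statist.*, 13, 689–705.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
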